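# The tradeoff between payoff loss and time for learning in games

Claude

*Autonomous unpublished manuscript*

## Abstract

Communication complexity bounds how fast players who know only their own payoffs can learn an equilibrium. Such a bound can never exceed the size of the game, because it lets the players use their actions as a free alphabet. Conitzer and Sandholm (2004) asked whether some weak requirement of rationality makes the bound significantly stronger. We show that one does: in self-play, each player's expected total payoff should fall short of her maximin guarantee by at most $L$.

Under this requirement, learning a pure Nash equilibrium of an $n\times n$ game with payoffs in $[0,1]$ takes $\tilde\Theta(n^4/L)$ rounds, for $L$ between a constant and $n^2$. For learners with the standard $\tilde O(\sqrt t)$ regret guarantee, it takes $\tilde\Theta(n^{8/3})$ rounds, although $n^2$ bits of communication suffice. Up to factors $n^{o(1)}$, the same bounds hold for mixed equilibria of accuracy $n^{-4}$ (for $L\ge n$). With $m\ge3$ players the tradeoff is exponential: a pure equilibrium takes $2^{\Theta(n^m/L)}$ rounds, for $L$ between a constant and a small multiple of $n^m/\log(n^m)$. The upper bounds use public coins, and the lower bounds allow them.

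## 1. Background

Suppose that a game is played repeatedly and that each player knows only her own payoffs. Conitzer and Sandholm (2004) observed that a learning algorithm for this setting is a communication protocol, in which each action is a message. They deduced that learning a pure Nash equilibrium of an $n\times n$ game takes $\Omega(n^2/\log n)$ rounds. This has become the standard way to prove lower bounds that apply to all learning algorithms. Hart and Mansour (2010) obtained bounds exponential in the number of players. Babichenko and Rubinstein (2017) extended these to approximate mixed equilibria, and Göös and Rubinstein (2018) proved a bound of $n^{2-o(1)}$ for approximate equilibria of two-player games.

For two players, these bounds are close to the limit of the method, since a player can spell out her payoff matrix with her actions. However, she may be paid very badly while she does so. Conitzer and Sandholm therefore raised two questions. Can rational learners attain the communication bounds? If not, is there a criterion, weak enough to follow from any sensible notion of rationality, under which the bounds become significantly stronger? We answer both for Nash equilibrium.

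Several lines of work are related. Very strong lower bounds are known for particular families of algorithms, such as follow the regularized leader (Anagnostides et al., 2026), but they say nothing about other algorithms with the same payoff guarantees. Fadel and Segal (2009) study the extra communication that incentives require in mechanism design. Gossner et al. (2006) study costly signaling through actions between players with a common interest. We know of no earlier lower bound that exceeds the size of the game and assumes only a payoff guarantee.

## 2. Our approach

Payoffs lie in $[0,1]$, actions are numbered from $0$, and all actions are observed. We place no limit on computation. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in the size of the game.

**Definition 1** *A $T$-round* learning algorithm *chooses each player's action from her own payoff function, the past actions, and private and public coins. After round $T$, each player outputs a strategy. The algorithm* learns *a solution concept on a class of games if, in every game of the class that has a solution, the outputs form one with probability at least $2/3$.*

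Our lower bounds thus also cover algorithms that run forever and have converged by round $T$: take the strategies for round $T+1$ as the outputs.

**Definition 2** *Let $v_i=\max_{x_i}\min_{a_{-i}}u_i(x_i,a_{-i})$, where $x_i$ ranges over mixed strategies. An algorithm has* loss $L$ *if, in every game of the class, when all players follow it, each player $i$ has expected total payoff at least $Tv_i-L$.*

This is a weak form of the *safety* criterion of Fudenberg and Levine (1995); see also Conitzer and Sandholm (2003). A player can secure $Tv_i$ without knowing anything about the others. We ask for this guarantee only in self-play, only in expectation, and only at the end. Our second criterion is much stronger.

**Definition 3** *The* regret *of player $i$ after $t$ rounds is $\max_k\sum_{s\le t}\big(u_i(k,a^s_{-i})-u_i(a^s)\big)$. An algorithm has* regret exponent $\alpha\in[1/2,1]$ *if a player who follows it has expected regret at most $t^\alpha\log^{O(1)}(nT)$ for every $t\le T$, whatever the others do.*

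Regret exponent $\alpha$ implies loss $T^\alpha\log^{O(1)}(nT)$, because the best fixed action earns at least $Tv_i$. The multiplicative weights algorithm, Hedge, has expected regret $O(\sqrt{t\log n})$ for all $t$ (Cesa-Bianchi & Lugosi, 2006).

The table shows the main cases of our results, in rounds.

| | No requirement | Loss $\Theta(L)$ | Regret exponent $1/2$ |
|---|---|---|---|
| 2 players, pure | $\tilde\Theta(n^2)$ | $\tilde\Theta(n^4/L)$ | $\tilde\Theta(n^{8/3})$ |
| 2 players, mixed, accuracy $n^{-4}$ | $n^{2\pm o(1)}$ | $n^{4\pm o(1)}/L$ | $n^{8/3\pm o(1)}$ |
| $m\ge3$ players, pure | $\tilde\Theta(n^m)$ | $2^{\Theta(n^m/L)}$ | $\tilde\Theta(n^{2m})$ |

In the three rows, $L$ ranges over $[1,n^2]$, over $[n,n^2]$, and from $1$ to a small multiple of $n^m/\log(n^m)$.

For the lower bounds, we place a hard game inside a larger one in which the players can afford to leave a default outcome only rarely. The history of play can then be compressed into a short protocol. For the upper bounds, we show that two players who are not at an equilibrium always have a cheap way for *one* of them to talk. One speaker is enough for two players but not for three, and this is why the two tradeoffs differ.

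## 3. Communication complexity

**Definition 4** *A mixed profile is an* $\epsilon$-Nash equilibrium *if no player gains more than $\epsilon$ by deviating. It is* $\epsilon$-well-supported *if every action played with positive probability is within $\epsilon$ of a best response. (This is the stronger condition.)*

*$Mixed_\epsilon$ is the problem of learning an $\epsilon$-well-supported equilibrium on all games. $Pure_\epsilon$ is the problem of learning an exact pure equilibrium on the games in which any two distinct payoffs of a player differ by more than $\epsilon$. Thus $Pure_0$ covers all games.*

We use the following results. All protocols may use public coins, and messages are broadcast.

**Theorem 1 (Known)** *(a) Deciding with error at most $1/3$ whether two subsets of a $d$-element set intersect takes $\Omega(d)$ bits (Kalyanasundaram & Schnitger, 1992; Razborov, 1992).*

*(b) There is a constant $\epsilon_0\in(0,1]$ with the following property. Let $C_m(n)$ be the number of bits needed to announce an $\epsilon_0$-Nash equilibrium, with probability at least $1/2$, in $m$-player games with $n$ actions each. Then $C_2(n)\ge n^{2-o(1)}$ (Göös & Rubinstein, 2018) and $C_m(2)\ge2^{\Omega(m)}$ (Babichenko & Rubinstein, 2017).*

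The success probability in (b) is immaterial, because the players can check a proposed equilibrium and try again. We fix $K=120/\epsilon_0$ and $\epsilon_1=1/(8K)$.

Our first tool is that silence carries little information. The idea is familiar from communication with clocks (Impagliazzo & Williams, 2010; Dhulipala et al., 2010). Consider a family of games in which $k$ *informed* players have private payoffs and at most $n+1$ actions each, while the payoffs of any other players are fixed. Call a round *noisy* if some informed player does not play $0$.

**Lemma 1** *For any learning algorithm and any $N_0\ge1$, the informed players can simulate a run with $O(kN_0\log(nT))$ bits. They either learn the whole history and the other players' outputs, or abort. In any game where the expected number of noisy rounds is at most $N_0$, they abort with probability at most $1/6$.*

**Proof:** Draw the coins of the uninformed players publicly. Suppose that the history so far is known to everyone. Each informed player extends it on the assumption that all informed players keep playing $0$. She announces the first round in which her own rule prescribes another action, together with that action, or says that there is none. The earliest announced round is the next noisy round, and the announcements determine the history through that round. Each such step costs $O(k\log(nT))$ bits. Abort once more than $6N_0$ noisy rounds have occurred, and apply Markov's inequality. ■

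Our second tool is that a player who randomizes can talk for free. This is the principle of steganography (Cachin, 1998). The *leader* of a mixed strategy $x$ is its most likely action, with ties broken by index. The *impurity* of $x$ is $1-\max_kx(k)$.

**Lemma 2** *(a) If $x$ has impurity $h$, then some interval $S$ of actions has $h/3\le x(S)\le1-h/3$.*

*(b) Suppose that $S$ and $\zeta$ are known to all, and that a player's strategy $x$ satisfies $\zeta\le x(S)\le1-\zeta$. Then she can deliver one bit with probability $\zeta$, in such a way that, given the past, her action has distribution exactly $x$ and is independent of the others' actions.*

**Proof:** (a) If the leader has probability at least $1/3$, let $S$ contain only the leader. Otherwise, some initial segment has probability in $[1/3,2/3]$.

(b) Assume $\zeta>0$. A fresh public coin, separate for each player, declares the round *open* for her with probability $\zeta$. Let $x^0$ and $x^1$ be $x$ conditioned on $S$ and on its complement, and let $\beta$ be her next bit. In an open round she plays $x^\beta$, which reveals $\beta$. Otherwise she plays $(x-\zeta x^\beta)/(1-\zeta)$, which is a probability distribution. ■

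By Chebyshev's inequality, $\lceil10M/\zeta\rceil$ such rounds deliver $M$ bits, except with probability at most $1/(8M)$.

## 4. Two-player games

In this section $n$ is sufficiently large and $0\le\epsilon\le1$. In the upper bounds for $Mixed_\epsilon$ we assume $\epsilon\ge n^{-c}$ for a fixed $c$.

Our algorithms can finish in two ways. First, suppose that each player names an action. Call a player *content* if her action is within $\epsilon$ of a best response to the other's. If both are content, the pair solves $Mixed_\epsilon$. It also solves $Pure_\epsilon$, by the assumption on payoff differences.

Second, it suffices for one player to deliver a *description* of $M\ge n^2$ bits.

- For $Pure_\epsilon$, the description marks the entries at which the speaker is best-responding, so $M=n^2$. The listener then names an equilibrium, if there is one, in $O(1)$ rounds.
- For $Mixed_\epsilon$, it gives the speaker's payoffs to within $\epsilon/8$, so $M=O(n^2\log n)$. The listener computes an exact equilibrium of the game so described. She rounds the speaker's strategy to within $\epsilon/4$ in total variation, without enlarging its support, and spells it out in $O(n)$ rounds. The result is $\epsilon$-well-supported.

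We call the listener's message the *reply*.

### 4.1. Bounded loss

We begin with the upper bound.

**Theorem 2** *Let $1\le L\le n^2$. In $n\times n$ games, $Pure_\epsilon$ can be learned with loss $O(L)$ in $O(\min\{n^2/\epsilon,\;n^4/L\})$ rounds. If $L\ge n$ and $\epsilon\ge n^{-c}$, the same holds for $Mixed_\epsilon$, with an extra factor $O(\log^2n)$ in the number of rounds.*

**Proof:** Let $\eta=(\epsilon+L/M)/3$. Let $x^*,y^*$ be maximin strategies of the two players, with leaders $a,b$. In $O(1)$ rounds, each player announces her leader, whether she is content, whether her impurity is at least $\eta$, and an interval as in Lemma 2(a). If both are content, they are done.

Otherwise, suppose first that one player has impurity at least $\eta$. Both play their maximin strategies for $\lceil30M/\eta\rceil$ rounds, while this player sends her description by Lemma 2(b), with $\zeta=\eta/3$. These rounds cause no loss.

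In the remaining case, both impurities are below $\eta$ and some player is not content. Say it is the row player, with payoff function $u$ and maximin value $v$, and let $u(k,b)>u(a,b)+\epsilon$. The column player plays $y^*$. The row player sends each bit in two rounds, as $(a,k)$ or $(k,a)$. Action $a$ earns at least $v-\eta$ against anything, because it is within $\eta$ of $x^*$ in total variation. Hence
$$u(a,y^*)\ge v-\eta,\qquad u(k,y^*)\ge u(k,b)-\eta\ge v+\epsilon-2\eta .$$
Each bit therefore costs her at most $3\eta-\epsilon=L/M$, and the description costs at most $L$.

The announcements and the reply cost at most $1$ per round. In any unused rounds, both players play their maximin strategies. The number of rounds is $O(M/\eta)$. ■

The matching lower bounds rest on one construction. For $n\times n$ matrices $U,V$ and $0<\eta\le1/4$, let $\Gamma_\eta(U,V)$ be the following game with actions $0,1,\dots,n$. (The extra action does not affect the asymptotics.)

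| | column $0$ | column $j\ge1$ |
|---|---|---|
| **row $0$** | $0,\ 0$ | $-2\eta,\ \eta$ |
| **row $i\ge1$** | $-\eta,\ 0$ | $U_{ij},\ V_{ij}$ |

All entries will lie in $[-4,2]$, and the algorithm is run on the game rescaled to $[0,1]$. In the units of the table, its loss is $6L$ and its accuracy is $6\epsilon$. Both players are informed.

**Lemma 3** *Suppose that $U_{1j}\ge1$ and $U_{ij}+V_{ij}\le-1$ for all $i,j$. Then an algorithm with loss $L$ has at most $2\eta T+12L/\eta$ noisy rounds in expectation.*

**Proof:** The column player secures $0$ with column $0$. Suppose that the row player plays row $1$ with probability $2\eta$, and row $0$ otherwise. She earns $-2\eta^2$ against column $0$, and at least $2\eta-2\eta(1-2\eta)\ge0$ against any other column. So the maximin values sum to at least $-2\eta^2$, and the two expected total payoffs sum to at least $-2\eta^2T-12L$. On the other hand, the payoffs sum to $0$ at $(0,0)$ and to at most $-\eta$ everywhere else. ■

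**Theorem 3** *Let $\epsilon\le\epsilon_1$ and $L\ge1$. If an algorithm learns $Pure_\epsilon$ in $n\times n$ games in $T$ rounds with loss $L$, then*
$$\epsilon T+\sqrt{LT}=\Omega\big(n^2/\log(nT)\big).$$
*In particular, $T=\tilde\Omega(\min\{n^2/\epsilon,\;n^4/L\})$.*

**Proof:** Every algorithm has loss at most $T$, so we may assume $L\le T$. Let
$$\eta=K\epsilon+\tfrac18\sqrt{L/T}\le\tfrac14 .$$
The bound in Lemma 3 is then $N_0=O(\epsilon T+\sqrt{LT})$.

Two parties hold sets $X,Y\subseteq\{2,\dots,n\}\times\{1,\dots,n\}$. Let $U_{ij}=1$ if $i=1$ or $(i,j)\in X$, and $U_{ij}=-1$ otherwise. Let $V_{ij}=0$ if $(i,j)\in Y$, and $V_{ij}=-2$ otherwise. Distinct payoffs of a player differ by at least $\eta>6\epsilon$, so the rescaled game $\Gamma_\eta(U,V)$ belongs to the class.

Its pure equilibria are exactly the elements of $X\cap Y$. At $(0,0)$, the column player deviates. At $(0,j)$ with $j\ge1$, the row player moves to row $1$. At $(i,0)$ with $i\ge1$, she moves to row $0$. At $(i,j)$ with $i,j\ge1$, the best available payoffs are $1$ for the row player and $0$ for the column player, and both are attained exactly when $(i,j)\in X\cap Y$.

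The parties simulate the algorithm by Lemma 1 and exchange their outputs. They declare that the sets intersect if the simulation aborts or if the output lies in both sets. If the sets intersect, this is correct with probability at least $2/3$. If they are disjoint, then $U_{ij}+V_{ij}\le-1$ everywhere, so Lemma 3 applies and the error is at most $1/6$. By Theorem 1(a), $N_0\log(nT)=\Omega(n^2)$. ■

This proof applies the loss requirement to games that have no pure equilibrium. The next theorem shows that the slowdown remains when a solution always exists.

**Theorem 4** *Let $\epsilon\le\epsilon_1$ and $L\ge1$. If an algorithm learns $Mixed_\epsilon$ in $n\times n$ games in $T$ rounds with loss $L$, then*
$$\epsilon T+\sqrt{LT}\ge n^{2-o(1)}/\log(nT).$$
*The same inequality holds if it only learns an $\epsilon^2$-Nash equilibrium.*

**Proof:** Choose $\eta$ and $N_0$ as before. Given a game $(A,B)$ with payoffs in $[0,1]$, let $U_{ij}=1+A_{ij}$ and $V_{ij}=B_{ij}-4$. Lemma 3 applies to $\Gamma_\eta(U,V)$.

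Consider a mixed profile of this game. Let $p$ and $q$ be the probabilities that the row and column players do not play $0$. Let $\hat x,\hat y$ be their strategies conditioned on these events (arbitrary if the event has probability $0$). The advantage of row $i\ge1$ over row $0$, and of column $j\ge1$ over column $0$, are
$$r_i=-\eta+q\big(1+3\eta+(A\hat y)_i\big),\qquad c_j=\eta-p\big(4+\eta-(\hat x^{\top}B)_j\big).$$
This gives three implications.

1. If $p<\eta/10$, then every $c_j>\eta/2$.
2. If $q\ge3/4$, then every $r_i\ge1/2$.
3. If $q<\eta/10$, then every $r_i<-\eta/2$.

We claim that for any correct output, $p,q\ge\eta/10$ and $(\hat x,\hat y)$ is an $(\epsilon_0/2)$-Nash equilibrium of $(A,B)$.

In the well-supported case, the tolerance is $\gamma=6\epsilon\le\epsilon_0\eta/20$. If $p<\eta/10$, then (1) forces $q=1$ and (2) forces $p=1$, a contradiction. If $q<\eta/10$, then (3) forces $p=0$, which we have just excluded. Every row $i$ in the support of $\hat x$ satisfies $q\big((A\hat y)_{i'}-(A\hat y)_i\big)\le\gamma$ for all $i'$. So it is within $10\gamma/\eta\le\epsilon_0/2$ of a best response in $(A,B)$. The same argument applies to columns.

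In the other case, the tolerance is $\gamma=6\epsilon^2\le\epsilon_0\eta^2/200$. If $p<\eta/10$, then (1) gives $(1-q)\eta/2\le\gamma$, so $q\ge3/4$. By (2), the row player can then gain at least $(1-p)/2>\gamma$. Hence $p\ge\eta/10$. If $q<\eta/10$, then by (3) she can gain more than $p\eta/2\ge\eta^2/20>\gamma$. Hence $q\ge\eta/10$. Finally, a deviation that gains $g$ in $(A,B)$ gains $pqg$ in the larger game, so $g\le100\gamma/\eta^2\le\epsilon_0/2$. This proves the claim.

The parties simulate the algorithm by Lemma 1. They then announce $\hat x$ and $\hat y$ to within $\epsilon_0/8$ in total variation, using $O(n\log n)$ bits. With probability at least $2/3-1/6$, this is an $\epsilon_0$-Nash equilibrium of $(A,B)$. So $C_2(n)=O(N_0\log(nT)+n\log n)$, and Theorem 1(b) completes the proof. ■

### 4.2. Bounded regret

A maximin strategy can have linear regret, so Theorem 2 does not give a no-regret algorithm. We now show that the same tradeoff can be attained under the stronger criterion. The players run a no-regret algorithm on payoffs that include a small, imaginary bonus for avoiding the leader. Unless both are content, the bonus keeps one of them randomizing, and Lemma 2 turns this randomness into communication.

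**Theorem 5** *Let $\alpha\in[1/2,1]$. In $n\times n$ games, $Pure_\epsilon$ can be learned with regret exponent $\alpha$ in $O(T_0\log^2n)$ rounds, where*
$$T_0=\min\{n^2/\epsilon,\;n^{4/(1+\alpha)}\}.$$
*The same holds for $Mixed_\epsilon$ if $\epsilon\ge n^{-c}$.*

**Proof:** Let $R=T_0^\alpha$ and $\kappa=R/n^2$. From the definition of $T_0$,
$$n\le R\le n^2,\qquad T_0\le R^2,\qquad n^2/(\epsilon+\kappa)\le T_0\le n^{8/3}.$$
Let
$$\delta=n^{-6},\quad D=\ln(n/\delta),\quad \ell=\lfloor R/6\rfloor,\quad W=\Big\lceil\frac{14D}{\epsilon+\kappa}\Big\rceil,\quad J=\Big\lceil\frac{31000M}{R}\Big\rceil .$$
Note that $\ell\ge R/7$. We first describe and analyze the main phase in self-play.

*The main phase.* The phase has at most $JW$ *blocks*, each of $\ell$ playing rounds. Each player maintains a mixed strategy $x$, which is initially uniform. Before a block, with $h$ denoting the current impurity of $x$, she uses $O(1)$ extra rounds to announce:

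- her leader, and whether she is content with the two leaders;
- an interval $S$ as in Lemma 2(a);
- the largest multiple $\zeta$ of $n^{-2}$ that is at most $h/6$.

If both players are content, the phase ends successfully. Otherwise the block is played. In each playing round, she plays $x$ and sends her description by Lemma 2(b). After seeing the opponent's action $b_t$, she sets
$$w(k)=u(k,b_t)+\kappa\cdot\mathbf 1[k\text{ is not her announced leader}],$$
$$x(k)\leftarrow(1-\delta)\,\frac{x(k)e^{w(k)/R}}{Z}+\frac\delta n,\qquad\text{where } Z=\sum_{k'}x(k')e^{w(k')/R}.$$
This is the fixed-share update of Herbster and Warmuth (1998), applied to $w$. If some player has had $M$ open rounds by the end of a block, the other replies and the phase ends successfully. (If both have, the column player replies.)

We have $JW=O(T_0\log^2n/R)=O(R\log^2n)$. So the length of the phase is at most a fixed $T_1$ with $T_0\le T_1=O(T_0\log^2n)$. In particular, $T_1\le n^3$.

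*Strategies move slowly.* Since $0\le w\le2$, we have $1\le Z\le e^{2/R}$. An update multiplies each probability by at least $1-3/R$, so within a block no probability drops below half its initial value. Thus $\zeta\le x(S)\le1-\zeta$ throughout the block, as Lemma 2(b) requires.

Let $\mu$ be the probability of not playing the announced leader. An update raises $\mu$ to at most $e^{2/R}\mu+\delta$. So throughout the block, and at its end,
$$\mu\le e^{1/3}(h+\ell\delta)\le\tfrac32h+n^{-4}.\tag{1}$$

*The total amount of randomization is small.* Let $I$ be the sum of $\ell h$ over both players and all blocks played. Let $N$ be the number of actions in playing rounds that differ from the announced leaders. A player has at most $M+\ell\le2M$ open rounds in total. Given the past, she has at least $\ell h/6-\ell n^{-2}$ of them in a block in expectation. Hence
$$E[I]\le12(2M+T_1n^{-2})\le36M .$$
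By (1), $E[N]\le55M$. So with probability at least $0.9$,
$$I+N\le1000M.\tag{2}$$

*Discontent forces randomization.* We claim that any $W$ consecutive blocks that are played contribute at least $R/30$ to $I+N$. If a player starts one of them with $h\ge1/4$, that block alone contributes $\ell/4\ge R/30$.

Otherwise, (1) gives $\mu<1/2$ throughout, so the leaders $a,b$ never change. The blocks are played, so some player is not content. Say it is the row player, and $u(k,b)>u(a,b)+\epsilon$. The quantity $\ln(x(k)/x(a))$ stays in $[-D,0)$. The exponential part of an update adds to it
$$\frac{u(k,b_t)-u(a,b_t)+\kappa}{R}\ \ge\ \frac{\epsilon+\kappa-3\cdot\mathbf 1[b_t\ne b]}{R}.$$
Mixing with the uniform distribution moves $x(k)/x(a)$ toward $1$ without crossing it. The result is below $1$, so this step does not decrease the ratio. If $N'$ of these rounds have $b_t\ne b$, we obtain
$$DR\ \ge\ W\ell(\epsilon+\kappa)-3N'\ \ge\ 2DR-3N'.$$
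Thus $N'\ge DR/3$, which proves the claim.

If all $JW$ blocks were played, we would have $I+N\ge JR/30>1000M$. So the phase ends successfully whenever (2) holds.

*Regret in the main phase.* Index the playing rounds by $t$. The update rule and Hoeffding's lemma give
$$\ln x_{t+1}(k)\ge\ln x_t(k)+\frac{w_t(k)}R-\ln Z_t-2\delta,\qquad \ln Z_t\le\frac{x_t\cdot w_t}{R}+\frac1{2R^2}.$$
Summing over any initial segment of the playing rounds, we get for every $k$
$$\sum_t\big(w_t(k)-x_t\cdot w_t\big)\le R\ln n+\frac{T_1}{2R}+2\delta RT_1=O(R\log^2n).$$
Let $a_t$ be the player's own action. By Lemma 2(b), $\sum_t(x_t\cdot w_t-w_t(a_t))$ is a martingale with increments bounded by $2$. By Kolmogorov's inequality, it stays below $20\sqrt{T_1}=O(R\log n)$ with probability at least $0.99$.

Replacing $w$ by the true payoffs adds at most $\kappa N$ to the regret, and this is $O(R\log n)$ under (2). The announcements and the reply add $O(JW+n)$. So there is a fixed $\rho=O(R\log^2n)$ such that, with probability at least $0.88$, the phase succeeds and neither player's regret within the phase ever exceeds $\rho$.

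*The full algorithm.* The algorithm lasts $2T_1$ rounds. Each player runs Hedge for $T_1$ rounds and then starts the main phase. She leaves the phase when it ends, when she receives a malformed announcement, or when her regret within it exceeds $\rho$. She then runs a fresh copy of Hedge. Both copies use private coins. In self-play, the algorithm succeeds with probability at least $0.88$.

Regret is subadditive over phases. So against any opponent, her expected regret is $O(\sqrt{t\log n})$ for $t\le T_1$, and at most $\rho+1+O(\sqrt{t\log n})$ afterwards. For $t\ge T_1$ we have $R\le t^\alpha$, so the regret exponent is $\alpha$. ■

This cannot be improved.

**Theorem 6** *Let $\epsilon\le\epsilon_1$. With regret exponent $\alpha$, learning $Pure_\epsilon$ in $n\times n$ games takes $\tilde\Omega(T_0)$ rounds. Learning $Mixed_\epsilon$, or an $\epsilon^2$-Nash equilibrium, takes at least $T_0\,n^{-o(1)}$ rounds.*

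**Proof:** We may assume $T\le n^4$, so the loss is $\tilde O(T^\alpha)$. By Theorem 3, $\epsilon T+T^{(1+\alpha)/2}=\tilde\Omega(n^2)$. One of the two terms must be this large, which gives the first statement. The second follows in the same way from Theorem 4. ■

The bound of Conitzer and Sandholm was proved for payoffs in $\{0,1\}$. On those games, Theorem 5 with constant $\epsilon$ shows that no-regret learners attain it up to logarithmic factors. As the payoffs become finer, the communication complexity stays at $\Theta(n^2)$, but the learning time for regret exponent $1/2$ rises to $\tilde\Theta(n^{8/3})$.

## 5. Games with more players

With three players, the only player who can afford to talk may have nothing to say. Throughout this section, a player is *active* if she does not play $0$, and $P_i$ is the indicator that player $i$ is active.

### 5.1. Pure equilibrium

Here there are $m\ge3$ players with $n\ge2$ actions each.

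**Theorem 7** *For $1\le L\le n^m$, $Pure_0$ can be learned with loss $O(L)$ in $O(n^m2^{n^m/L})$ rounds. It can be learned with regret exponent $\alpha$ in $\lceil n^{m/\alpha}\rceil$ rounds.*

**Proof:** It suffices for every player to broadcast $M=n^m$ bits that mark the profiles at which she is best-responding. All then output their part of the lexicographically first equilibrium, if there is one.

For the first statement, let $s=\lceil M/L\rceil$ and $B=2^s$. In $O(1)$ rounds, each player announces the leader of her maximin strategy, whether its impurity is at least $1/B$, and an interval as in Lemma 2(a). Then $30BM$ further rounds are played.

A player with impurity at least $1/B$ uses Lemma 2(b) with $\zeta=1/(3B)$, at no loss. The probability that some such player fails to finish is at most $m/(8M)<1/3$.

Any other player uses $\lceil M/s\rceil$ blocks of $B$ rounds. In each block she plays her leader in all rounds but one, and the position of the exception encodes $s$ bits. Her leader earns at least $v_i-1/B$ against anything, so a block costs her at most $2$. Afterwards she plays her maximin strategy.

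For the second statement, each player sends her $j$th bit in round $\lceil j^{1/\alpha}\rceil$ and runs Hedge on the other rounds. At most $t^\alpha$ of the first $t$ rounds are used for sending. ■

Unlike for two players, nothing substantially better is possible.

**Theorem 8** *If an algorithm learns $Pure_0$ for $m\ge3$ players in $T$ rounds with loss $L\ge1$, then*
$$L\log(nT)=\Omega(n^m),$$
*with an absolute constant. For $m\ge4$, this holds even on games with payoffs in $\{0,1\}$.*

**Proof:** Players 1 and 2 are informed. They hold subsets $X$ and $Y$ of the set of profiles at which players 1, 2 and 3 are all active. This set has at least $n^m/8$ elements. Players $4,\dots,m$ always receive $0$, and so does any inactive player. At a profile $a$, the payoffs of active players are as follows.

- Player 1 receives $2P_3-1$ if $P_2=0$. If $P_2=1$, she receives $0$ when $a\in X$ and $-1$ otherwise.
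- Player 2 receives $0$ when $a\in Y$ and $-1$ otherwise.
- Player 3 receives $1/T-2P_1$ if $P_2=0$, and $0$ if $P_2=1$.

These payoffs lie in $[-2,1]$, so in these units the loss is $3L$.

There is no pure equilibrium with $P_2=0$, because player 1 then wants $P_1=P_3$ and player 3 wants $P_3\ne P_1$. In an equilibrium with $P_2=1$, player 2 must receive $0$, so $a\in Y$. Then player 1 is active and must receive $0$, so $a\in X$. Conversely, nobody can gain at a profile in $X\cap Y$. So the pure equilibria are the elements of $X\cap Y$.

Suppose that $X$ and $Y$ are disjoint. The payoffs of players 1, 2 and 3 sum to $P_3/T-P_1$ when $P_2=0$, and to at most $-1$ when $P_2=1$. Each of the three can secure $0$. So the expected number of noisy rounds is at most $1+9L$. As in Theorem 3, Lemma 1 now gives a protocol for deciding whether $X$ and $Y$ intersect, with $O(L\log(nT))$ bits. Theorem 1(a) gives the bound.

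For $m\ge4$, let $X$ and $Y$ be sets of profiles at which players 1 and 2 are both active. Each of these two players receives $0$ if she is active at a profile outside her own set, and $1$ otherwise. Players 3 and 4 receive $0$ if $P_1=P_2=1$. Otherwise, player 3 receives $\mathbf 1[P_3=P_4]$ and player 4 receives $\mathbf 1[P_3\ne P_4]$. Any further players receive $0$. Again the pure equilibria are the elements of $X\cap Y$. Players 1 and 2 can each secure $1$, and if the sets are disjoint, one of them receives $0$ in every noisy round. So there are at most $2L$ noisy rounds in expectation, and we conclude as before. ■

It follows that regret exponent $\alpha$ requires $\tilde\Omega(n^{m/\alpha})$ rounds, matching Theorem 7. For smaller losses the effect is much larger. In games with $m$ players, two actions each, and payoffs in $\{0,1\}$, unconstrained learners find a pure equilibrium in $2^m$ rounds. Learners whose loss is polynomial in $m$ and $\log T$ need $2^{2^{\Omega(m)}}$ rounds.

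### 5.2. Mixed equilibrium

Finally, we show that adding one player, whose payoffs are publicly known, turns a communication lower bound for mixed equilibria into a lower bound on loss.

**Theorem 9** *Consider games with $m\ge2$ players who have $n+1$ actions each, and one further player who has $2^m$ actions. Suppose that an algorithm learns $Mixed_\epsilon$ on these games in $T$ rounds with loss $L\ge1$. If $0<\tau\le1$ and $10m\epsilon\le\epsilon_0(\tau/8)^{m-1}$, then*
$$C_m(n)=O\big(m^2(\tau T+L)\log(nT)+mn\log(mn)\big).$$

**Proof:** Let $G$ be an $m$-player game with actions $1,\dots,n$ and payoffs $G_i\in[0,1]$. Give each of its players an extra action $0$; these are the informed players. The further player chooses $s\in\{0,1\}^m$. The payoffs are
$$u_i=P_i\Big(4s_i-3+G_i(a)\prod_{j\ne i}P_j\Big),\qquad u_0=\sum_{i=1}^m s_i(\tau-4P_i),$$
where $G_i(a)$ is read as $0$ if some informed player is inactive. Each player's payoffs lie in an interval of length $5m$. So in these units the loss is $5mL$, and the tolerance is
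$$\gamma=5m\epsilon\le(\epsilon_0/2)(\tau/8)^{m-1}\le\tau/16 .$$

Every player can secure $0$. The sum of all payoffs is at most $m\tau-2\sum_iP_i$, because the terms $4s_iP_i$ cancel. The informed players' payoffs lie in $[-3,2]$, so we rescale them by a factor of only $5$. This makes their loss $5L$ each and keeps their tolerance below $\gamma$. The total loss is then at most $10mL$, and the expected number of noisy rounds is $O(m(\tau T+L))$.

Consider a correct output, and let $p_i$ be the probability that player $i$ is active. Suppose that $p_i<\tau/8$. Changing $s_i$ from $0$ to $1$ then gains more than $\tau/2$, so $s_i=1$ with probability $1$. But then every nonzero action pays player $i$ at least $1$, which forces $p_i=1$. This contradiction shows that $p_i\ge\tau/8$ for all $i$.

Let $\hat x$ be the profile in which each informed player's strategy is conditioned on her being active. An action $k\ge1$ pays player $i$
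$$4E[s_i]-3+G_i(k,\hat x_{-i})\prod_{j\ne i}p_j .$$
So every action in the support of $\hat x_i$ is within $\gamma(8/\tau)^{m-1}\le\epsilon_0/2$ of a best response in $G$.

The informed players simulate the algorithm by Lemma 1, and announce each $\hat x_i$ to within $\epsilon_0/(4m)$ in total variation. With probability at least $1/2$, they obtain an $\epsilon_0$-Nash equilibrium of $G$. ■

For exact equilibria we may take $\tau=1/T$. With $n=2$, Theorem 1(b) then gives $L\log(2T)\ge2^{\Omega(m)}$.

For three-player games of size $n\times n\times4$ and $0<\epsilon\le\epsilon_1$, we may take $\tau=160\epsilon/\epsilon_0$. This gives
$$(\epsilon T+L)\log(nT)\ge n^{2-o(1)}.$$
At $\epsilon=n^{-4}$, regret exponent $\alpha$ therefore requires $n^{2/\alpha-o(1)}$ rounds. This is tight, because the players can send their rounded payoffs on the schedule of Theorem 7. So for regret exponent $1/2$, a third player with four actions raises the learning time from $n^{8/3\pm o(1)}$ to $n^{4\pm o(1)}$.

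## 6. Conclusions and future research

We showed that requiring players to earn nearly their maximin values in self-play strengthens the communication lower bounds for learning, far beyond the size of the game. For pure equilibria with arbitrary payoffs, we determined the tradeoff for every number of players. Roughly speaking, halving the permitted loss doubles the learning time for two players and squares it for three or more. With regret exponent $\alpha$, the time is $\tilde\Theta(n^{4/(1+\alpha)})$ for two players and $\tilde\Theta(n^{m/\alpha})$ for $m\ge3$. For two players, we also determined the time for well-supported equilibria at every inverse-polynomial accuracy, up to factors $n^{o(1)}$, under a regret exponent or a loss between $n$ and $n^2$.

Several questions remain. For ordinary $\epsilon$-Nash equilibria of two-player games, our bounds do not meet at intermediate accuracies: the lower bound has the term $n^2/\sqrt\epsilon$ where the upper bound has $n^2/\epsilon$. For mixed equilibria with more players, we gave a matching upper bound only for one family of three-player games. The same tradeoff can be studied for other solution concepts, such as iterated dominance and backwards induction. Lastly, our no-regret algorithms protect a player's payoffs against any opponent, but they do not stop an opponent from steering play toward an equilibrium that she prefers. Conitzer and Sandholm also proposed ruling this out, and we have not addressed what that would cost.
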